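# Forgetting the Damage: a Classification of Definable Sabotage Games by Their Path Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the definable sabotage game, a traveler moves through a finite directed graph. In each round, an adversary permanently cuts all links from her position to the nodes with a chosen atomic property. We require the traveler to reach a target along a path whose link labels form a word of a given language $L$, and we classify all such goals, for any fixed finite set of at least two available properties. We first isolate a combinatorial condition on $L$, *tameness*, and show that it implies regularity. For tame $L$, the winning positions are definable in the $\mu$-calculus with definable link deletion, and hence in least fixed-point logic and in monadic second-order logic. For every other language, they are definable neither in monadic second-order logic nor in finite-variable infinitary logic with counting. These results use no complexity-theoretic assumption. Next, for regular $L$, we show that solving the game is in $\mathrm{AC}^0$ if $L$ is finite, PTIME-complete if $L$ is infinite and tame, and PSPACE-complete otherwise. Finally, we obtain the same trichotomy when one link is cut locally per round, and we prove both undefinability results for van Benthem's original sabotage game.

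**Keywords:** Graph Game, Link Deletion, Modal $\mu$-Calculus, Definability, Computational Complexity

## 1 Introduction

Reaching a web page is often not enough: the route matters too. A user may have to log in on the way, or pass through certain services in a fixed order. Such requirements can bring her back to a page where an opponent has already done some damage. Consider the following site, where $a$ labels ordinary links and $b$ labels login links:

$$s_1,\,s_2\ \ \underset{b}{\overset{a}{\rightleftarrows}}\ \ i\ \ \xrightarrow{\ a\ }\ \ t_1,\,t_2$$

The home page $i$ has $b$-links to $s_1$ and $s_2$, which both link back to it, and $a$-links to the targets $t_1$ and $t_2$. Pages with index 1 have property $p$, pages with index 2 have property $q$, and $i$ has neither.

We play the *definable sabotage game* of Li [1]. Player $E$ starts at $i$. In each round, player $A$ picks a property and cuts all links from her position to pages with that property. Then $E$ follows a remaining link.

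**First Goal.** Reach a target.

Player $E$ wins in one round.

**Second Goal.** Reach a target after using a $b$-link.

Now $A$ cuts the links to $p$-pages, waits until $E$ returns from $s_2$, and cuts the links to $q$-pages. So $E$ loses, although she would win if links were repaired after each round.

Li introduced the modal logic S$_d$ML to reason about the game with the first goal. Among the directions left open in [1] are a $\mu$-calculus with deletion that defines the winning positions uniformly across graphs, and games with more elaborate goals. We take up the two together. A *goal* is an arbitrary set $L$ of finite words over the link labels, and $E$ must reach a target along a path spelling a word of $L$. Which goals have definable winning positions, and which give tractable games?

Call a word $u$ *critical* if $uxy\in L$ and $uy\notin L$ for some $x$ and some non-empty $y$. After spelling a critical word, $E$ may profit from a detour that returns to her current node. Call $L$ *tame* if there is a bound on the number of critical prefixes of a word. We work over finite directed graphs, where $A$ has a fixed finite set of at least two atomic properties, and prove the following.

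- The winning positions are definable in S$_d$ML iff they are first-order definable, iff $L$ is finite.
- They are definable in the ordinary modal $\mu$-calculus iff they are invariant under bisimulation, iff no word is critical.
- They are definable in the $\mu$-calculus with deletion, with variables ranging over sets of nodes, iff $L$ is tame. The same condition characterizes definability in least fixed-point logic, in finite-variable infinitary logic with counting, and in monadic second-order logic. Every tame goal is regular.
- For regular $L$, solving the game is in $\mathrm{AC}^0$ if $L$ is finite, PTIME-complete if $L$ is infinite and tame, and PSPACE-complete otherwise.

Thus the first goal above needs no deletion operator at all, while the second is beyond all these logics.

**Outline of the Paper.** Section 2 presents the games and logics, and proves that tame goals are regular. Section 3 gives fixed-point definitions for tame goals. Section 4 encodes quantified Boolean formulas in the game of any other goal, and Section 5 derives undefinability from such encodings. Section 6 completes the classification. Section 7 treats two games in which single links are cut, including van Benthem's sabotage game [2]. We discuss related work in Section 8 and conclude in Section 9.

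## 2 Games, Logics and Tame Goals

### 2.1 Games and Logics

Fix a finite non-empty alphabet $\Sigma$, a finite set $\mathbf P$ of *available* atoms containing two distinct atoms $p$ and $q$, and an atom $g\notin\mathbf P$ marking the *targets*. All models $\mathcal M=\langle W,(R_a)_{a\in\Sigma},V\rangle$ are finite. A *link* is a triple $\langle w,a,v\rangle$ with $R_awv$. We write $\mathcal M'\subseteq\mathcal M$ if $\mathcal M'$ arises from $\mathcal M$ by deleting links.

As in [1], $\mathcal M|_{\langle w,\varphi\rangle}$ results from deleting all links, whatever their label, from $w$ to nodes satisfying $\varphi$. The *residuals* of $L\subseteq\Sigma^*$ are the languages $u^{-1}L=\{y\mid uy\in L\}$. Recall that $L$ is regular iff it has finitely many residuals.

**Definition 1 (Game).** A *position* is a triple $\langle\mathcal M,w,K\rangle$ with $K\subseteq\Sigma^*$. It is *final* if $w$ is a target and $\varepsilon\in K$, in which case $E$ has won. Otherwise $A$ chooses $c\in\mathbf P$, player $E$ chooses a link $\langle w,a,v\rangle$ of $\mathcal M|_{\langle w,c\rangle}$, and play continues from $\langle\mathcal M|_{\langle w,c\rangle},v,a^{-1}K\rangle$. Player $E$ loses if she cannot move or if the play is infinite.

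Write $\mathrm{Win}^n(\mathcal M,w,K)$ if $E$ can force a final position within $n$ rounds. By König's lemma, she has a winning strategy iff this holds for some $n$. For a goal $L\subseteq\Sigma^*$, let $\mathrm{Win}(L)$ be the class of pointed models $\langle\mathcal M,w\rangle$ such that she has a winning strategy from $\langle\mathcal M,w,L\rangle$. *Definable* always means definable by one formula over all finite pointed models.

**Definition 2 (Logics).** The logic S$_d$ML extends the modal language with diamonds $\Diamond_a$ ($a\in\Sigma$) by the clause

$$\mathcal M,w\vDash[-\psi]\varphi\quad\text{iff}\quad\mathcal M|_{\langle w,\psi\rangle},w\vDash\varphi .$$

The logic $\mu$S$_d$ML adds variables $X$ for sets of nodes and least fixed points $\mu X.\varphi$. Here $X$ must be positive in $\varphi$, and no variable may occur free in the index $\psi$ of an operator $[-\psi]$. In $\mathcal M$, the formula $\mu X.\varphi$ denotes the least fixed point of $Z\mapsto\{w\mid\mathcal M,w\vDash\varphi\text{ with }X:=Z\}$.

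This follows the design of the sabotage $\mu$-calculus [3, 4]. We write FO, LFP and MSO for first-order, least fixed-point and monadic second-order logic. The logic $C^k_{\infty\omega}$ is infinitary logic with counting quantifiers and $k$ variables, and $C^\omega_{\infty\omega}$ is the union of these logics. Over finite structures, $C^\omega_{\infty\omega}$ contains LFP, and even fixed-point logic with counting [5].

**Fact 1.** *Every formula of S$_d$ML is equivalent to one of FO. Every formula of $\mu$S$_d$ML is equivalent to one of LFP with only monadic fixed points, and hence to one of MSO.*

*Proof.* We extend the translation of [1]. Let $\rho=(\rho_a(y,z))_{a\in\Sigma}$ be formulas, possibly with parameters, that describe the current links. Initially $\rho_a$ is $R_ayz$. Using fresh bound variables, put

$$\begin{aligned}
ST^\rho_x(\Diamond_a\varphi)&=\exists y\,(\rho_a(x,y)\land ST^\rho_y(\varphi)),\\
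ST^\rho_x(\mu X.\varphi)&=[\mathrm{lfp}_{X,y}\,ST^\rho_y(\varphi)](x),\\
ST^\rho_x([-\psi]\varphi)&=ST^{\rho'}_x(\varphi),
\end{aligned}$$

where $\rho'_a(y,z)$ is $\rho_a(y,z)\land\neg(y=x\land ST^\rho_z(\psi))$. The remaining clauses are standard. By induction, $ST^\rho_x(\varphi)$ expresses that $\varphi$ is true at $x$ in the model described by $\rho$. ∎

### 2.2 Tame Goals

**Definition 3 (Tameness).** A language $K$ is *safe* if $xy\in K$ and $y\neq\varepsilon$ imply $y\in K$. A word $u$ is *critical* for $L$ if $u^{-1}L$ is not safe. The goal $L$ is *tame* if, for some $k$, every word has at most $k$ critical prefixes. Otherwise it is *wild*.

**Example 1.** The goals $\Sigma^*$, $a^*b^*$ and $a^*b$ have no critical words. Finite goals are tame. So is $bba^*$, whose critical words are $\varepsilon$ and $b$. Its mirror image $a^*bb$ is wild, since every $a^n$ is critical. The same holds for $\{a,b\}^*b\{a,b\}^*$, the second goal of the introduction. Over a one-letter alphabet, the tame goals are exactly the finite and the cofinite ones.

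For the lower bounds we need many critical prefixes that are all still relevant at one later moment. Call a prefix $u'$ of $u$ *exposed in $u$* if there are words $s$ and $y\neq\varepsilon$ with $usy\in L$ and $u'y\notin L$.

**Theorem 1 (Regularity of Tame Goals).** *For every $L\subseteq\Sigma^*$, the following are equivalent:*

(i) *$L$ is tame.*

(ii) *For some $k$, every word has at most $k$ prefixes exposed in it.*

(iii) *$L$ is regular, and every residual $K$ with $z^{-1}K=K$ for some $z\neq\varepsilon$ is safe.*

*Proof.* Exposed prefixes are critical, so (i) implies (ii). Under (iii), distinct critical prefixes of a word have distinct residuals, so (iii) implies (i). Now assume (ii). We use the well-quasi-order method of [6, 7].

(1). Let $\Gamma=\Sigma^{k+1}$. We claim that for all $h\in\Gamma$ and $u,x,v\in\Sigma^*$,

$$uhxhv\in L\quad\text{implies}\quad uhv\in L.\tag{$*$}$$

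The word $h$ has $k+1$ proper prefixes. So we can write $h=h'h''$, where $h''\neq\varepsilon$ and $uh'$ is not exposed in $uh$. Put $s=xh'$ and $y=h''v$. If $(uh)sy=uhxhv$ is in $L$, then so is $uh'y=uhv$.

(2). Regard $\Gamma$ as an alphabet. For $v,v'\in\Gamma^*$, let $v\preceq v'$ if $v$ is obtained from $v'$ by finitely many replacements of a factor $hxh$ by $h$, with $h\in\Gamma$ and $x\in\Gamma^*$. We show by induction on $|\Delta|$ that $\preceq$ is a well-quasi-order on $\Delta^*$ for each $\Delta\subseteq\Gamma$. The case $\Delta=\emptyset$ is trivial.

Take an infinite sequence in $\Delta^*$. We may assume that all its words begin with the same letter $h$. Write each as $hx_1hx_2\cdots hx_r$ with $x_j\in(\Delta\setminus\{h\})^*$. Well-quasi-orders are preserved by finite products and, by Higman's lemma [8], by passing to finite sequences. Hence there are an earlier word $hx_1\cdots hx_r$ and a later word $hx'_1\cdots hx'_{r'}$ such that $x_r\preceq x'_{r'}$ and $x_1,\dots,x_{r-1}$ is dominated termwise by a subsequence of $x'_1,\dots,x'_{r'-1}$. Each unused block $hx'_j$ is followed by $h$, so it can be erased. Thus the earlier word lies below the later one.

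(3). Suppose that $L$ has infinitely many residuals. Every word is a word of $\Gamma^*$ followed by at most $k$ letters, so infinitely many residuals have the form $u^{-1}L$ with $u\in\Gamma^*$. By (2), there are $u_1\preceq u_2\preceq\cdots$ with distinct residuals $K_i=u_i^{-1}L$. By $(*)$, we have $K_1\supsetneq K_2\supsetneq\cdots$.

Choose $v_iz_i\in K_i\setminus K_{i+1}$ with $v_i\in\Gamma^*$ and $|z_i|\le k$. There are $i<j$ with $z_i=z_j$ and $v_i\preceq v_j$. Since $v_jz_j\in K_j\subseteq K_{i+1}$, property $(*)$ gives $v_iz_i\in K_{i+1}$, a contradiction. So $L$ is regular.

(4). Suppose that $K=u_0^{-1}L$ is not safe and that $z^{-1}K=K$ with $z\neq\varepsilon$. Choose $s$ and $y\neq\varepsilon$ with $sy\in K$ and $y\notin K$. For every $N$, these two words show that all of $u_0,u_0z,\dots,u_0z^N$ are exposed in $u_0z^N$. This contradicts (ii). ∎

Condition (iii) can be checked in polynomial time on a minimal automaton: for each state $K$ on a cycle and each $K'$ reachable from it, test whether $K'\setminus\{\varepsilon\}\subseteq K$.

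## 3 Fixed-Point Definitions for Tame Goals

The rules of the game give a recursion over changing models, whereas a fixed point of $\mu$S$_d$ML is computed within one model. We now show that at a safe residual the change of model can be dropped.

**Fact 2.** *Let $\mathcal M'\subseteq\mathcal M$ and $\mathrm{Win}^n(\mathcal M',w,K')$. Then $\mathrm{Win}^n(\mathcal M,w,K')$. If $\langle\mathcal M',w,K'\rangle$ is not final and $K'\setminus\{\varepsilon\}\subseteq K$, then also $\mathrm{Win}^n(\mathcal M,w,K)$.*

*Proof.* Player $E$ makes the same moves. They remain legal, because equal cuts preserve the inclusion between the models. In the second case her strategy spells a non-empty word of $K'$, which belongs to $K$. ∎

**Theorem 2 (Forgetting a Cut).** *Let $K$ be safe. Then $\mathrm{Win}^{n+1}(\mathcal M,w,K)$ holds iff the position is final or, for every $c\in\mathbf P$, there is a link $\langle w,a,v\rangle$ of $\mathcal M|_{\langle w,c\rangle}$ with $\mathrm{Win}^n(\mathcal M,v,a^{-1}K)$.*

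Note that the last condition refers to the uncut model $\mathcal M$.

*Proof.* The direction from left to right follows from Fact 2. For the converse we may assume that $\mathrm{Win}^n(\mathcal M,w,K)$ fails, since otherwise we are done. Fix $c$. We show by induction on $m\le n$ that, for all $\mathcal M'\subseteq\mathcal M$, nodes $v$ and words $x$,

$$\mathrm{Win}^m(\mathcal M',v,x^{-1}K)\quad\text{implies}\quad\mathrm{Win}^m(\mathcal M'|_{\langle w,c\rangle},v,x^{-1}K).$$

This is clear for final positions. Suppose that the position is not final, so that $m\geq1$. Safety gives $x^{-1}K\setminus\{\varepsilon\}\subseteq K$. If $v=w$, Fact 2 would yield $\mathrm{Win}^m(\mathcal M,w,K)$, contrary to our assumption. Hence $v\neq w$, and the cut at $w$ affects no link leaving $v$.

For each $d\in\mathbf P$, player $E$ has a link $\langle v,a,v'\rangle$ in $\mathcal M'|_{\langle v,d\rangle}$ with $\mathrm{Win}^{m-1}(\mathcal M'|_{\langle v,d\rangle},v',(xa)^{-1}K)$. By the inductive hypothesis, this remains true after the cut $\langle w,c\rangle$. Cuts by atoms commute, so the same link is a winning answer to $d$ in $\mathcal M'|_{\langle w,c\rangle}$. This completes the induction.

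Taking $\mathcal M'=\mathcal M$, $m=n$ and $x=a$ shows that the links in the statement are winning answers for $E$. ∎

**Theorem 3.** *If $L$ is tame, then $\mathrm{Win}(L)$ is definable in $\mu$S$_d$ML. If no word is critical, no deletion operator is needed. If $L$ is finite, no fixed point is needed.*

*Proof.* By Theorem 1, the residuals form a finite automaton with transitions $K\mapsto a^{-1}K$. We construct formulas $\varphi_K$ defining $\mathrm{Win}(K)$ for one strongly connected component $\mathcal K$ at a time, assuming that all other components reachable from $\mathcal K$ have been treated. Let $\delta_K$ be $g$ if $\varepsilon\in K$, and $\bot$ otherwise.

If $\mathcal K$ contains an unsafe residual $K$, then by Theorem 1 we have $\mathcal K=\{K\}$, and every $a^{-1}K$ lies outside $\mathcal K$. Put

$$\varphi_K:=\delta_K\lor\bigwedge_{c\in\mathbf P}[-c]\bigvee_{a\in\Sigma}\Diamond_a\varphi_{a^{-1}K}.\tag{1}$$

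This is correct by the rules of the game.

Otherwise, let $(\varphi_K)_{K\in\mathcal K}$ define the least solution of the system

$$X_K=\delta_K\lor\bigwedge_{c\in\mathbf P}\bigvee_{a\in\Sigma}\Diamond_a(\neg c\land\theta_{a^{-1}K})\qquad(K\in\mathcal K),\tag{2}$$

where $\theta_{K'}$ is $X_{K'}$ for $K'\in\mathcal K$ and $\varphi_{K'}$ otherwise. Such simultaneous fixed points are expressible by nested ones [9]. In every model, Theorem 2 shows that the sets of winning nodes solve (2). By induction on $n$, it also shows that every solution contains the nodes from which $E$ wins within $n$ rounds. So the winning nodes form the least solution.

If no word is critical, (1) is never used. If $L$ is finite, we can instead put $\varphi_\emptyset:=\bot$ and use (1) for all non-empty residuals, by induction on the length of their longest word. ∎

**Example Revisited.** For plain reachability with one relation, which is the game of [1], we obtain $\mu X.\,g\lor\bigwedge_{c\in\mathbf P}\Diamond(\neg c\land X)$.

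## 4 From Wild Goals to Quantified Boolean Formulas

For wild goals, the damage done during a play can store a truth assignment. We show this by way of a simpler game.

### 4.1 Self-Avoiding Games

**Definition 4 (Arena).** An *arena* is a finite $\Sigma$-labelled directed graph with a start node, a set of targets, and a partition into $E$-nodes and $A$-nodes. Each $A$-node has exactly two outgoing links, a *first* and a *second*. The end node of a second link is not the start and has no other incoming link.

In the *self-avoiding game* for $L$, a token is placed on the start, and the owner of the current node moves it along a link. Player $E$ wins when the token is on a target and the word spelled is in $L$. Failing that, she loses when the token is on a dead end or on a node visited before.

This game is finite, hence determined. We turn an arena $H$ into a pointed model $\widehat H$ as follows. Each node $v$ has two copies $(v,p)$ and $(v,q)$. The only available atom true at $(v,c)$ is $c$, and $(v,c)$ is a target iff $v$ is. A link $\langle v,a,v'\rangle$ gives $a$-links from both copies of $v$

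- to both copies of $v'$, if $v$ is an $E$-node;
- to $(v',p)$, if it is the first link of an $A$-node;
- to $(v',q)$, if it is the second link of an $A$-node.

The distinguished point is the $p$-copy of the start.

**Fact 3.** *$\widehat H\in\mathrm{Win}(L)$ iff $E$ wins the self-avoiding game for $L$ on $H$.*

*Proof.* Suppose that $E$ wins on $H$, and let her imitate her strategy. Until she has won, her current node is new, so its links are intact when the round begins. The cut then spares all its links to $p$-copies or all its links to $q$-copies. At an $E$-node she can therefore follow a copy of the prescribed link. At an $A$-node she follows a surviving link and regards it as the move of $A$ in $H$.

Suppose that $A$ wins on $H$. On a first visit to an $E$-node he cuts $q$. On a first visit to an $A$-node he cuts the property that removes the link he does not want. Then end nodes of second links are entered only in their $q$-copy, and all other nodes only in their $p$-copy. So a repetition in $H$ is a repetition in $\widehat H$. At the first repetition he cuts the remaining one of $p$ and $q$, and $E$ is stuck. ∎

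### 4.2 Modular Encodings

A *term* is a non-empty conjunction of literals with distinct variables. A *QBF* is a formula $\Phi=Q_1x_1\cdots Q_nx_n\bigvee\mathcal T$, where $\mathcal T$ is a set of terms over $x_1,\dots,x_n$. Deciding the truth of such formulas is PSPACE-complete [10]. Let $\tau^t$ and $\Phi^t$ result from $\tau$ and $\Phi$ by exchanging the literals $x_t$ and $\neg x_t$.

**Definition 5 (Modular Encoding).** A *modular encoding* for a class $\mathcal C$ of pointed models assigns to each QBF $\Phi$ a pointed model $\mathcal M_\Phi$, which is in $\mathcal C$ iff $\Phi$ is true, subject to three conditions.

**Parts:** The nodes are partitioned into parts $B_1,\dots,B_n$ and $G_\tau$ ($\tau\in\mathcal T$). The sets $B_t$ and the submodel on their union, called the *base*, depend only on the quantifier prefix. So does the distinguished point, which lies in the base. The set $G_\tau$, its valuation and its incident links depend only on the prefix and on $\tau$.

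**Ports:** Each $B_t$ has at most six *ports*, depending only on the prefix. A link between different parts either joins a port of some $B_t$ with a node of $B_{t+1}$, or joins a node of some $G_\tau$ with a port of a $B_t$ such that $t=n$ or $x_t$ occurs in $\tau$.

**Symmetry:** If $t<n$ and $Q_t=\exists$, there is an isomorphism of pointed models from $\mathcal M_\Phi$ to $\mathcal M_{\Phi^t}$ that maps $B_t$ onto itself and each $G_\tau$ onto $G_{\tau^t}$. It is the identity outside $B_t$ and the parts $G_\tau$ such that $x_t$ occurs in $\tau$.

**Theorem 4.** *If $L$ is wild, then $\mathrm{Win}(L)$ has a modular encoding. If $L$ is also regular, the encoding is computable in logarithmic space.*

*Proof.* By Theorem 1, for each $n$ we can fix a word $u=a_1\cdots a_r$ and $6n+6$ prefixes exposed in it. Number these from $0$ in order of length, and let $i_t$ be the length of number $5t$, for $1\le t\le n$. Put $m=i_n+3$. Then

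$$i_1\ge5,\qquad i_{t+1}\ge i_t+5,\qquad r\ge m+n+2.$$

Fix words $s_t$ and $y_t\neq\varepsilon$ with

$$us_ty_t\in L\qquad\text{and}\qquad a_1\cdots a_{i_t}y_t\notin L.\tag{3}$$

The arena $H_\Phi$ has three ingredients. Nodes belong to $E$ unless stated otherwise.

*The spine.* It has levels $0,\dots,m$, and level $0$ is the start. For each literal $\ell\in\{x_t,\neg x_t\}$ there is a node $b_\ell$ at level $i_t-1$ and a *literal node* $v_\ell$ at level $i_t$. Every other level has one node. Each node of level $j-1$ has an $a_j$-link to each node of level $j$, except that $b_\ell$ links only to $v_\ell$. If $Q_t=\forall$, the node of level $i_t-2$ belongs to $A$, and its first link leads to $b_{x_t}$.

*The exits.* From each literal node of $x_t$, a fresh path spelling $y_t$ leads to a dead end. These dead ends are the only targets.

*The terms.* Let $\tau\in\mathcal T$ have literals $\ell_1,\dots,\ell_k$, in the order of their variables. Add a path from the node of level $m$ through fresh nodes $d_1,\dots,d_k$, spelling $a_{m+1}\cdots a_{m+k}$. From $d_j$, add a fresh *return path* to $v_{\ell_j}$ spelling $a_{m+j+1}\cdots a_rs_t$, where $x_t$ is the variable of $\ell_j$. This path has length at least two. For $j<k$, the node $d_j$ belongs to $A$, and its second link leads to $d_{j+1}$.

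The end node of each second link has no other incoming link, so $H_\Phi$ is an arena. As in the classical treatment of Geography [11], read a passage through $v_\ell$ as making $\ell$ false.

By (3), player $E$ loses if she takes an exit during her first traversal of the spine. If she does not, the players choose an assignment according to the prefix, $E$ chooses a term, and $A$ chooses a literal $\ell$ of it, say over $x_t$. The token then arrives at $v_\ell$, having spelled $us_t$. If $\ell$ is false, this is a repetition and $E$ loses. If $\ell$ is true, she takes the exit and wins by (3). By Fact 3, the model $\mathcal M_\Phi:=\widehat{H_\Phi}$ is in $\mathrm{Win}(L)$ iff $\Phi$ is true.

Let $B_t$ consist of the copies of the spine nodes of levels $i_{t-1}+1,\dots,i_t$, where $i_0=-1$, and of the exits of $x_t$. Add the copies of the last three levels to $B_n$. Let $G_\tau$ consist of the copies of the fresh nodes for $\tau$. The ports of $B_t$ are the four copies of its literal nodes and, for $t=n$, the two copies of level $m$. Then **Parts** and **Ports** hold. For **Symmetry**, exchange the nodes $b_\ell$, the nodes $v_\ell$ and the exits of the two literals of $x_t$, and rename $G_\tau$ to $G_{\tau^t}$. This is an isomorphism, because level $i_t-2$ belongs to $E$ and no label depends on the sign of a literal.

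Finally, let $L$ be regular. Then the cycle condition in Theorem 1(iii) fails. Step (4) of that proof lets us take $u=u_0z^{6n+5}$ with the prefixes $u_0z^j$, and $s_t=s$ and $y_t=y$, for fixed words $u_0,z,s,y$. With these choices the construction needs only logarithmic space. ∎

## 5 Undefinability

We now show that a modular encoding excludes definability in two strong logics. The first argument uses **Symmetry**, and the second uses the bound on the number of ports.

### 5.1 Counting Logics

We use Hella's bijective $k$-pebble game on two pointed models [12]. In each round, Spoiler lifts one of $k$ pairs of pebbles, Duplicator gives a bijection $h$ between the domains, and Spoiler puts the pair on some $v$ and $h(v)$. Suppose Duplicator can ensure forever that the pebbled pairs, together with the distinguished points, form a partial isomorphism. Then the two pointed models agree on $C^k_{\infty\omega}$.

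**Theorem 5.** *A class with a modular encoding is not definable in $C^\omega_{\infty\omega}$.*

*Proof.* We adapt the parity construction of Cai, Fürer and Immerman [13]. Fix $k$, and take the complete graph on $\{1,\dots,N\}$, where $N=k+2$. The prefix has an existential variable $x_e$ for each edge $e$, followed by universal variables $z_1,\dots,z_{N-1}$. Let $\chi_i$ be $\neg z_1\land\dots\land\neg z_{i-1}\land z_i$, with the last conjunct omitted for $i=N$. Each $\chi_i$ is satisfiable, and each assignment satisfies exactly one of them.

For $\sigma\in\mathbb Z_2^N$, the terms of $\Phi_\sigma$ are all conjunctions $\chi_i\land\alpha$, where $\alpha$ has one literal for each edge at $i$, and the number of positive literals in $\alpha$ has parity $\sigma(i)$. Thus $\Phi_\sigma$ is true iff the system

$$\sum_{e\ni i}x_e=\sigma(i)\qquad(1\le i\le N)$$

is solvable over $\mathbb Z_2$. Let $\mathbf 1_i$ be the $i$-th unit vector. Then $\Phi_0$ is true, while summing the equations shows that $\Phi_{\mathbf 1_1}$ is false.

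Write $\mathcal M_\sigma$ for the encoding of $\Phi_\sigma$, and $B_e$ for the part of $x_e$. Let *region $i$* be the union of the parts $G_{\chi_i\land\alpha}$. By **Parts**, the models $\mathcal M_\sigma$ and $\mathcal M_{\sigma+\mathbf 1_i}$ coincide outside region $i$. By **Symmetry**, each edge $e=\{i,j\}$ gives an isomorphism from $\mathcal M_\sigma$ to $\mathcal M_{\sigma+\mathbf 1_i+\mathbf 1_j}$, which we call the *flip* of $e$. It preserves base parts and regions, and it is the identity outside $B_e$ and regions $i$ and $j$.

Playing on $\mathcal M_0$ and $\mathcal M_{\mathbf 1_1}$, Duplicator maintains a vertex $i$ and an isomorphism $f:\mathcal M_0\to\mathcal M_{\mathbf 1_1+\mathbf 1_i}$ such that

- $f$ preserves base parts and regions;
- no pebble lies in region $i$;
- every pebbled pair has the form $(v,f(v))$.

These conditions guarantee a partial isomorphism. Initially $i=1$ and $f$ is the identity.

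In each round she picks $j\neq i$ such that neither region $j$ nor $B_{\{i,j\}}$ contains a pebble. This is possible because $N-1>k$. Let $f':\mathcal M_0\to\mathcal M_{\mathbf 1_1+\mathbf 1_j}$ be $f$ followed by the flip of $\{i,j\}$. It agrees with $f$ on all pebbled nodes. She plays the map that is $f'$ on region $i$ and $f$ elsewhere, which is a bijection onto $\mathcal M_{\mathbf 1_1}$. If Spoiler plays in region $i$, she continues with $j$ and $f'$. Otherwise she keeps $i$ and $f$.

Hence no formula of $C^k_{\infty\omega}$ separates the two models, although exactly one of them is in the class. ∎

### 5.2 Monadic Second-Order Logic

We need two standard facts about a fixed finite relational vocabulary [14, 15].

First, let a structure be the union of two induced substructures that overlap in a set $D$, with every link lying inside one of them. Name the elements of $D$ by constants. Then the MSO theories of quantifier rank $r$ of the two pieces determine that of the union.

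Second, for fixed $r$, the number of such theories with $d$ constants is bounded by a tower of exponentials of fixed height, applied to $d$.

**Theorem 6.** *A class with a modular encoding is not definable in MSO.*

*Proof.* Let $F_0=\{0,1\}^2$, and let $F_{j+1}$ consist of the subsets of $F_j$ with exactly $|F_j|/2$ elements. The sizes $4,6,20,\dots$ are even and satisfy $|F_{j+1}|\ge2^{|F_j|/2}$. So $|F_m|$ eventually exceeds any tower of fixed height applied to a linear function of $m$. All members of $F_{j+1}$ have the same size. Hence for $S,T\in F_{j+1}$,

$$S=T\quad\text{iff}\quad\forall S'\in S\ \exists T'\in T\ (S'=T').\tag{4}$$

Fix $m$, and consider the prefix

$$\forall\alpha_1\exists\beta_1\cdots\forall\alpha_m\exists\beta_m\,\exists\gamma\,\forall z,$$

where each $\alpha_j$ and $\beta_j$ is a block of $|F_m|$ variables, $\gamma$ is a block of two, and $z$ is a single variable. For every set in $F_1\cup\dots\cup F_m$, fix a surjection from $\{0,1\}^{|F_m|}$ onto that set. Given $S\in F_m$, an assignment $\bar a$ to $\alpha=\alpha_1\cdots\alpha_m$ then selects a member of $S$, a member of that member, and so on, down to some $S(\bar a)\in F_0$. Assignments to $\beta=\beta_1\cdots\beta_m$ work in the same way.

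For $S,T\in F_m$, let $\Phi_{S,T}$ have the following terms, for all assignments $\bar a$ and $\bar b$:

$$\text{left: }\ z\land(\alpha=\bar a)\land(\gamma=S(\bar a)),\qquad\text{right: }\ \neg z\land(\beta=\bar b)\land(\gamma=T(\bar b)).$$

Each equation abbreviates a conjunction of literals. Once $\bar a$ and $\bar b$ are chosen, the remaining formula is true iff $S(\bar a)=T(\bar b)$. Applying (4) $m$ times shows that $\Phi_{S,T}$ is true iff $S=T$.

In its encoding $\mathcal M_{S,T}$, let the *left side* consist of the parts of the $\alpha$-variables and of the left terms. Let the *right side* be the rest. Let $D$ consist of the distinguished point, the ports for the last variable of each $\alpha_j$ and $\beta_j$, and the ports for the variables in $\gamma$ and $z$. Then $|D|\le6(2m+3)+1$. By **Ports**, every link between the two sides has an end in $D$.

So $\mathcal M_{S,T}$ is the union of two induced submodels overlapping in $D$, obtained by adding $D$ to each side. By **Parts**, the left one depends only on $S$ and the right one only on $T$.

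Fix a quantifier rank $r$. For large $m$ there are $S\neq S'$ in $F_m$ whose left submodels, with $D$ named, have the same theory of rank $r$. Then $\mathcal M_{S,S}$ and $\mathcal M_{S',S}$ agree on all MSO formulas of rank $r$. Only the first is in the class. ∎

## 6 The Classification

**Theorem 7 (Definability of Winning Positions).** *Let $L\subseteq\Sigma^*$ be arbitrary. Over finite models, with at least two available atoms:*

(a) *$\mathrm{Win}(L)$ is definable in S$_d$ML iff it is definable in FO, iff $L$ is finite.*

(b) *$\mathrm{Win}(L)$ is definable in the modal $\mu$-calculus iff it is invariant under bisimulation, iff no word is critical for $L$.*

(c) *For each of $\mu$S$_d$ML, LFP, $C^\omega_{\infty\omega}$ and MSO, the class $\mathrm{Win}(L)$ is definable in that logic iff $L$ is tame. In that case $L$ is regular.*

*Proof.* (a). By Theorem 3 and Fact 1, it remains to exclude FO for infinite $L$. For a long word $z\in L$, take an arena consisting of two disjoint paths of $E$-nodes that spell $z$, with the end of one path as the only target. In the associated model, the $p$-copies of the two initial nodes have isomorphic neighborhoods of radius $|z|-1$, and $E$ wins from exactly one of them. By Gaifman locality [15], an FO formula cannot distinguish two nodes of a model whose neighborhoods of sufficiently large radius are isomorphic.

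(b). The $\mu$-calculus is invariant under bisimulation. By Theorem 3, it therefore suffices to refute invariance when $uxy\in L$, $uy\notin L$ and $y\neq\varepsilon$. Note that $x\neq\varepsilon$.

Let $H_1$ consist of a path spelling $u$ from the start to a node $v$, a cycle through $v$ spelling $x$, and a path spelling $y$ from $v$ to the only target. These meet only in $v$. Define $H_2$ in the same way, but with a cycle spelling $xx$ and with a further path spelling $y$ from its midpoint to a second target. All nodes belong to $E$.

Winding the long cycle twice around the short one gives a bisimulation between $\widehat{H_2}$ and $\widehat{H_1}$. In $H_2$, player $E$ wins by spelling $uxy$. In $H_1$, the only path to the target without repetition spells $uy$, so she loses. Now apply Fact 3.

(c). For tame $L$, use Theorems 1 and 3 and Fact 1. For wild $L$, use Theorems 4, 5 and 6 and Fact 1. ∎

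**Theorem 8 (Trichotomy).** *Let $L$ be a fixed regular goal. With at least two available atoms, membership of a finite pointed model in $\mathrm{Win}(L)$ is*

(a) *in $\mathrm{AC}^0$ if $L$ is finite;*

(b) *PTIME-complete if $L$ is infinite and tame;*

(c) *PSPACE-complete if $L$ is wild.*

*Completeness is under logarithmic-space reductions.*

*Proof.* The upper bounds in (a) and (b) follow from definability in FO and in LFP [15].

For the upper bound in (c), let $E$ play from a winning position so that the least $n$ with $\mathrm{Win}^n$ decreases in every round. Then no position repeats. The model changes at most $|\Sigma||W|^2$ times, and the number of residuals is constant. So she wins within polynomially many rounds, and the game can be solved in alternating polynomial time. Hardness in (c) follows from Theorem 4.

For hardness in (b), we reduce from the value problem for monotone circuits with binary gates [16]. Given such a circuit with $N$ gates, inputs included, pump a fixed word of $L$ to obtain $a_1\cdots a_r\in L$ with $2N<r=O(N)$. Take nodes $(\gamma,j)$ for gates $\gamma$ and $0\le j\le N$, and start at the output gate with $j=0$.

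For $j<N$, add a fresh path spelling $a_{2j+1}a_{2j+2}$ from $(\gamma,j)$ to $(\gamma',j+1)$ for each argument $\gamma'$ of $\gamma$, where an input counts as its own sole argument. Give $(\gamma,j)$ to $A$ if $j<N$ and $\gamma$ is a conjunction. All other nodes belong to $E$. For each true input $\gamma$, add a fresh path spelling $a_{2N+1}\cdots a_r$ from $(\gamma,N)$ to a target.

This arena is acyclic, and $E$ wins on it iff the circuit evaluates to true. Fact 3 completes the reduction. ∎

**Remark 1.** All these lower bounds use only models in which each node has exactly one of the two properties $p$ and $q$. They also apply with a single relation. For instance, the game of reaching a target in an even number of steps is PSPACE-complete.

**Remark 2.** One could let fixed-point variables range over sets of pointed models instead of sets of nodes. The least solution of the equations (1), taken for all residuals, then defines $\mathrm{Win}(L)$ for every regular $L$. By Theorem 7, this stronger calculus translates into neither MSO nor $C^\omega_{\infty\omega}$.

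## 7 Cutting One Link at a Time

The first game considered in [1] is the *one-link local game*. At node $w$, player $A$ names a triple $\langle w,a,v\rangle$, and that link is deleted if present. Naming an absent link never helps him, since $E$ can pretend that a present one was deleted.

**Theorem 9.** *In the one-link local game on finite models, the winning positions for a goal $L$ are FO-definable iff $L$ is finite. For each of LFP, $C^\omega_{\infty\omega}$ and MSO, they are definable in that logic iff $L$ is tame. For regular $L$, the trichotomy of Theorem 8 holds.*

*Proof.* Fact 2 and Theorem 2 use only that each of the finitely many cuts at $w$ deletes a fixed set of triples leaving $w$. So they hold here too. In (1) and (2), replace the conjunction over $\mathbf P$ by a universal quantification over the named triple. In (1), carry that triple as a parameter, as in Fact 1. In (2), require that the next link differs from it. For tame $L$ this gives an LFP formula with monadic fixed points, and for finite $L$ an FO formula. The PSPACE upper bound is unchanged.

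For the lower bounds we use the same models. The strategy for $E$ in Fact 3 still works, since one deletion spares all links to $p$-copies or all links to $q$-copies. On acyclic arenas, $A$ imitates his strategy by deleting the unwanted link at $A$-nodes. This covers the arenas in Theorems 7(a) and 8(b).

It remains to show that $A$ wins on $\widehat{H_\Phi}$ when $\Phi$ is false. At $A$-nodes he plays as just described. At a copy of an $E$-node with one outgoing link, he deletes the link to the $q$-copy on the first visit and the remaining link on the second. At a copy of a literal node, he deletes one of the two links into the exit on each visit.

All links into literal nodes come from $E$-nodes with one outgoing link. So literal nodes are entered only in their $p$-copies. When $E$ returns to a false literal over $x_t$, her last link into the exit is therefore deleted, and she must continue along the spine.

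Levels $i_t+1$ and $i_t+2$ are $E$-nodes with one outgoing link. At level $i_t+1$ she is either stuck or sent to the $p$-copy of level $i_t+2$. She was sent to that copy on her first traversal too, so she is stuck there. ∎

In van Benthem's *sabotage game* [2], the graph has one relation and $E$ only has to reach a target, but before each of her moves $A$ deletes one link anywhere. This game is PSPACE-complete [17], which excludes a definition in LFP or MSO only under complexity-theoretic assumptions. Modular encodings remove the assumptions.

**Theorem 10.** *Over finite directed graphs with a set of targets, the winning positions of the sabotage game are definable neither in $C^\omega_{\infty\omega}$ nor in MSO. This holds already for acyclic graphs.*

*Proof.* We give a modular encoding by acyclic graphs. Let $\Phi$ have $n$ variables. We use three gadgets.

- For each literal there is a *store*: a node with links to two private targets. It is *damaged* once one of these links is deleted.
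- A *strong link* from $v$ to $v'$ consists of $3n+2$ fresh *relays*. Each has a link from $v$, a link to $v'$, and a link to a private target.
- For a non-empty set $S$ of literals, a *test of $S$ at $v$* is a chain of strong links from $v$ through $|S|-1$ fresh *waiting nodes*, followed by a strong link to each store in $S$.

The graph has levels $1,\dots,n$. If $Q_t=\forall$, level $t$ is one node with a test of $\{x_t,\neg x_t\}$. If $Q_t=\exists$, it has two nodes, with a test of $\{x_t\}$ and a test of $\{\neg x_t\}$ respectively. Every node of level $t<n$ has an ordinary link to every node of level $t+1$. Every node of level $n$ also has a test of each term. The start has ordinary links to the nodes of level $1$ and to a private target.

Whenever $E$ has to choose a relay, $A$ has made fewer than $3n+2$ deletions if she is in a test of at most $n$ literals. The only other case is the universal test for $n=1$, where he has made at most four. So she can always choose a relay whose three links are present. There $A$ must delete the link to the target, or lose at once.

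Suppose that $E$ enters a test of $S$. Before she commits to a store, $A$ has $|S|-1$ free deletions, one at each waiting node. If no store in $S$ was damaged when she entered, she can head for one that is still undamaged, and she wins because it has two links to targets. If some store in $S$ was damaged, $A$ damages the others and then deletes the last link of the store she reaches.

Now consider the main line of play. At the start, $A$ must delete the link to the target. At each level he must damage a store of the test for $x_t$ at the current node, since otherwise $E$ enters that test and wins. Read the damaged literal as false. Then $E$ determines the existential variables and $A$ the universal ones. After level $n$, she can enter a test without damaged stores iff some term is true. Conversely, if $A$ plays in this way, entering the test for $x_t$ loses for her. Hence $E$ wins iff $\Phi$ is true.

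Let $B_t$ consist of level $t$, the tests for $x_t$, and the two stores of $x_t$ with their targets. Add the start and its target to $B_1$. The ports are the level nodes and the stores. Let $G_\tau$ consist of the fresh nodes of the tests of the term $\tau$. Then **Parts** and **Ports** hold. For existential $t<n$, exchanging the two level nodes, their tests and the two stores with their targets gives **Symmetry**. Now apply Theorems 5 and 6. ∎

The sabotage $\mu$-calculus with set variables [3] translates into LFP as in Fact 1. So it cannot define the winning positions of the sabotage game.

## 8 Related Work

The definable sabotage game, S$_d$ML and the proposal to add fixed points come from Li [1]. The wider question of matching graph games with logics is raised by van Benthem and Liu [18]. Löding and Rohde [17] proved that the global game is PSPACE-hard, also by a reduction from quantified Boolean formulas. The encoding in Theorem 10 is designed to be modular. Recent work describes link-deletion games in strategic and temporal logics [19, 20].

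For plain reachability, local adversaries are known to be easier to handle: see Kvasov [21] and Zhang [22] on local sabotage, and Khachiyan et al. [23] on node-wise interdiction. The observation that the traveler then need not return to a node belongs to that line of work. Theorem 2 extends it to every safe residual.

The closest classification concerns one player. Mendelzon and Wood [24] showed that simple paths labelled in a subword-closed language can be found by removing cycles. Bagan, Bonifati and Groz [25] proved that finding a simple path in a fixed regular language is in $\mathrm{AC}^0$, NL-complete or NP-complete. Martens, Niewerth and Popp [26] did the same for trails. These results were the model for Theorem 8, but the boundary is different. The tractable class of [25] is closed under reversal and contains $a^*bb$, whose sabotage game is PSPACE-complete. The resilience problem of [27] concerns an adversary who makes all deletions in advance. We know of no earlier classification of sabotage games by their goal language.

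Several tools are borrowed. The passage from well-quasi-orders to regularity is due to Ehrenfeucht, Haussler and Rozenberg [6], and orders generated by rules $h\to hxh$ are studied in [7]. Theorem 5 rests on [12, 13]. Setting fast-growing functions against the number of MSO theories at a narrow cut, as in Theorem 6, is familiar from work on the monadic hierarchy [28].

## 9 Summary and Further Directions

We classified the definable sabotage games on finite directed graphs whose goals are languages of finite words over link labels, given at least two atomic properties. For a tame goal, only boundedly many cuts have to be remembered. The goal is then regular, the game is solvable in polynomial time, and the $\mu$-calculus with deletion defines its winning positions. For a wild goal, the game evaluates quantified Boolean formulas, and its winning positions lie outside both MSO and $C^\omega_{\infty\omega}$.

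Some variants are not covered. If goals are read from node labels, a return to a node must repeat a letter, so the notion of a critical word has to change. Undirected graphs and goals about infinite plays also call for further arguments.

Finally, Theorem 2 uses the fact that atomic cuts commute. Cuts by modal formulas need not commute [1], since damage at one node can change which links are cut at another.

**Open Problem.** For which pairs of a goal and a finite set of available modal formulas are the winning positions definable in $\mu$S$_d$ML?
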